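# On the valid linear matrix inequalities of a coherent configuration

Claude

*Autonomous unpublished manuscript*

## Abstract

De Klerk and Pasechnik relax the convex hull of a coherent configuration $\{A_1,\dots,A_d\}$ by inequalities $\sum_i\alpha_iX_i\succeq0$ that hold at $X_i=A_i$. For an association scheme, finitely many of these imply the rest. We ask when the relaxation given by all of them is a semidefinite program.

If the algebra of the configuration becomes commutative after compression to the orthogonal complement of the all-ones vector, the relaxation is a spectrahedron. Otherwise, provided every off-diagonal class has valency at least $10^6$, it is not even a projection of a spectrahedron. Under the same proviso we give the corresponding classification for symmetric matrix variables. Finally, optimizing a general linear objective over the relaxation is NP-hard, so a polynomial-time claim of de Klerk and Pasechnik fails unless P = NP.

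**Keywords:** semidefinite programming, coherent configurations, graph partitioning, positive maps

**AMS classification:** 90C22, 05E30, 68Q17

## 1 Introduction

Association schemes were used in [12] to obtain a semidefinite programming (SDP) relaxation of the traveling salesman problem, and de Klerk and Pasechnik [11] turned this into a general method. One replaces the matrices $A_i$ of a scheme by nonnegative variables $X_i$ and imposes linear matrix inequalities (LMIs) $\sum_i\alpha_iX_i\succeq0$ that are *valid*, meaning $\sum_i\alpha_iA_i\succeq0$. By [11, Theorem 3.2], one LMI per idempotent implies all the others.

For coherent configurations, such as those of cuts with prescribed sizes, that theorem fails. Section 6 of [11] therefore selects finitely many valid LMIs, and states that the full system can still be separated by SDP and optimized over in polynomial time.

In this paper we ask for which configurations the full system is equivalent to a finite SDP, with any number of auxiliary variables allowed. We give sufficient conditions in Section 3, and prove in Section 4 that they are necessary when all off-diagonal valencies are at least $10^6$. For partitions into $f$ parts, each with more than $10^6$ points, the answer is as follows.

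| Is there a finite SDP description? | $f=2$ | $f=3$ | $f\ge4$ |
|---|---|---|---|
| General variables $X_i$ | yes | no | no |
| Symmetric variables $X_i$ | yes | yes | no |

In Section 5 we show that separation and optimization are NP-hard in general.

The full system says that the linear map $A_i\mapsto X_i$ is positive, and the closest earlier work concerns positive maps. Testing positivity is NP-hard (Gurvits [5]; see also [8, 9]). Fawzi [3], building on Scheiderer [16], showed that cones of positive maps have no SDP description outside the smallest dimensions.

These results do not settle our question, since the $X_i$ must also be entrywise nonnegative and some of them must be diagonal. Indeed, the algebra for $f=2$ has a full $2\times2$ block, and yet its relaxation is a spectrahedron. The main work is to determine when Fawzi's obstruction survives the combinatorial constraints.

### Notation

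We write $e$ for the all-ones vector, $J=ee^T$, $\Pi=I-J/n$ and $\imath=\sqrt{-1}$. For a set $S$ of points, $\Pi_S$ is the orthogonal projection onto the vectors that are supported on $S$ and sum to zero. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. A linear map is *positive* if it sends Hermitian positive semidefinite matrices to such matrices.

## 2 Preliminaries on coherent configurations

For background see [7].

**Definition 2.1.** *A coherent configuration on $n\ge2$ points is a set $\{A_1,\dots,A_d\}$ of nonzero zero-one $n\times n$ matrices with sum $J$, closed under transposition, whose real span $\mathbb A$ contains $I$ and is closed under multiplication.*

The diagonal classes $I_1,\dots,I_f$ are supported on the *fibres* $V_1,\dots,V_f$. Every class lies in one set $V_a\times V_b$ and has a constant row sum on $V_a$, its *valency*. We write $N_i$ for the number of ones in $A_i$, and $\mathbb A_{\mathbb C}$ for the complex span.

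The matrices that are constant on each $V_a\times V_b$ form an ideal $\mathbb A_J\cong\mathbb R^{f\times f}$. Thus $\mathbb A=\mathbb A_J\oplus\mathbb A'$, where $\mathbb A'$ has unit $\sum_a\Pi_{V_a}$. We define the *reduced algebra*
$$\mathbb A_0:=\Pi\mathbb A\Pi\cong\mathbb R^{(f-1)\times(f-1)}\oplus\mathbb A'.$$
Like every real matrix $*$-algebra, it is a direct sum of full matrix algebras over $\mathbb R$, $\mathbb C$ and the quaternions $\mathbb H$.

**Example 2.1.** Given $f$ parts of size at least two, the *partition configuration* has two classes inside each part and one class for each ordered pair of distinct parts. Here $\mathbb A_0\cong\mathbb R^{(f-1)\times(f-1)}\oplus\mathbb R^f$.

**Example 2.2.** The *group configuration* of a finite group consists of the permutation matrices of its regular representation. It has one fibre.

### 2.1 The relaxation

For real $n\times n$ matrices $X=(X_1,\dots,X_d)$, let $\Phi_X$ be the linear map on $\mathbb A_{\mathbb C}$ with $\Phi_X(A_i)=X_i$. The linear constraints (16)–(20) of [11] read
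$$\Phi_X(I)=I,\quad \Phi_X(J)=J,\quad \operatorname{tr}X_i=\operatorname{tr}A_i,\quad e^TX_ie=N_i,\quad X_i\ge0. \tag{1}$$
Adding all valid LMIs, with complex coefficients as in [11], gives
$$\mathcal L:=\{X:\ X\text{ satisfies (1) and }\Phi_X\text{ is positive}\}.$$
This convex set contains every permuted copy of the configuration.

Let $\mathcal L_{\rm sym}$ be the subset where all $X_i$ are symmetric. Replacing each $X_i$ by its symmetric part maps $\mathcal L$ onto $\mathcal L_{\rm sym}$. Hence both sets give the same bound for an objective $\sum_i\operatorname{tr}(W_iX_i)$ with symmetric $W_i$.

### 2.2 SDP representable sets

A *spectrahedron* is the solution set of finitely many LMIs and linear equations. A set is *SDP representable* if it is a linear image of a spectrahedron. This property is preserved by linear images and preimages, finite intersections, dual cones and closed conic hulls [14]. We need two known results.

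**Theorem 2.1** (Calderón [1]). *Let $S_{11},S_{12},S_{22}$ be real symmetric. Then $x_1^2S_{11}+2x_1x_2S_{12}+x_2^2S_{22}\succeq0$ for all $x\in\mathbb R^2$ if and only if, for some real skew-symmetric $K$,*
$$\begin{pmatrix}S_{11}&S_{12}+K\\ S_{12}-K&S_{22}\end{pmatrix}\succeq0 .$$

**Theorem 2.2** (Fawzi [3]). *The cone of positive maps $\mathbb C^{2\times2}\to\mathbb C^{4\times4}$ is not SDP representable.*

Fawzi states this for the separable states on $\mathbb C^2\otimes\mathbb C^4$, which form a base of the dual cone.

## 3 Configurations with a finite SDP description

The first result extends [11, Theorem 3.2] and needs no assumption on the valencies.

**Theorem 3.1.**

1. *If $\mathbb A_0$ is commutative, then $\mathcal L$ is a spectrahedron, described by linear constraints and at most $d$ Hermitian LMIs of order $n$.*
2. *If every simple component of $\mathbb A_0$ is $\mathbb R$, $\mathbb C$, $\mathbb H$ or $\mathbb R^{2\times2}$, then $\mathcal L_{\rm sym}$ is SDP representable.*

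*Proof.* Write $\Phi=\Phi_X$. Positivity implies the linear equations $\Phi(A_i^T)=X_i^T$, which we impose. It may be checked on each simple component of $\mathbb A$ separately.

We first derive further equations from $\mathbb A_J$. Let $u_0=e/\sqrt n$, and let $u\perp e$ be a real unit vector that is constant on fibres. Put $S=\Phi(uu^T)$ and $F=\Phi(u_0u^T)$. For $X\in\mathcal L$ we have $0\preceq S\preceq\Pi$ and
$$u_0u_0^T+zF+\bar zF^T+|z|^2S\succeq0\qquad(z\in\mathbb C). \tag{2}$$
Test (2) on complex vectors orthogonal to $e$ with $z$ small, and on $u_0$ with $z$ large. This gives
$$Se=0,\qquad \Pi F\Pi=0,\qquad e^TFe=0. \tag{3}$$
Under (3) we have $F=u_0a^T+bu_0^T$ with real $a,b\perp e$.

*Part 1.* Here $f\le2$ and $\mathbb A'$ is commutative. Positivity on $\mathbb A'_{\mathbb C}$ amounts to one LMI per primitive idempotent, which settles $f=1$.

For $f=2$ the remaining condition is (2). Impose (3). By a Schur complement, (2) says that $S\succeq c_\theta c_\theta^*$ for all $\theta$, where
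$$c_\theta=\cos\theta\,(a+b)+\imath\sin\theta\,(b-a).$$
Suppose this holds for $\theta=0$ and $\theta=\pi/2$. Then every $c_\theta$ is in the range of $S$. The pseudo-inverse $S^+$ is real, so
$$c_\theta^*S^+c_\theta=\cos^2\theta\,(a+b)^TS^+(a+b)+\sin^2\theta\,(b-a)^TS^+(b-a)\le1.$$
Thus it suffices to impose (2) for $z=1$ and $z=\imath$.

*Part 2.* For symmetric $X_i$ and Hermitian $M$ we have $\Phi(M)=\Phi(\operatorname{Re}M)$, so only real $M\succeq0$ matter. A component $\mathbb R$, $\mathbb C$ or $\mathbb H$ of $\mathbb A'$ contributes one LMI. A component $\mathbb R^{2\times2}$ is handled by Theorem 2.1.

It remains to treat $\mathbb A_J$, where $f\le3$. Extend $u_0$ to an orthonormal basis $u_0,\dots,u_{f-1}$ of the real vectors constant on fibres. Impose (3) for all $u$, and put $S_{jl}=\Phi(u_ju_l^T)$ and $a_j=2\Phi(u_0u_j^T)u_0$ for $j,l\ge1$. By a Schur complement, positivity on $\mathbb A_J$ becomes
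$$\sum_{j,l}x_jx_l\,(S_{jl}-a_ja_l^T)\succeq0\qquad(x\in\mathbb R^{f-1}).$$
For $f=2$ this is $S_{11}\succeq a_1a_1^T$. For $f=3$, Theorem 2.1 turns it into
$$\begin{pmatrix}S_{11}&S_{12}+K\\ S_{12}-K&S_{22}\end{pmatrix}\succeq\begin{pmatrix}a_1\\a_2\end{pmatrix}\begin{pmatrix}a_1\\a_2\end{pmatrix}^T$$
for some skew-symmetric $K$. Both conditions are Schur complements of LMIs. □

**Example 3.1.** Consider cuts with sides of sizes $k,\ell\ge2$, with the classes numbered as in [11, §6.1]. Then
$$F=\frac{\ell(X_1+X_2+X_4)-k(X_3+X_5+X_6)}{n\sqrt{k\ell}},$$
$$S=\frac{\ell^2(X_1+X_2)-k\ell(X_3+X_4)+k^2(X_5+X_6)}{nk\ell}.$$
Given (1), (3) and the transposition equations, four LMIs imply all valid ones. They are $(k-1)X_1\succeq X_2$, $(\ell-1)X_5\succeq X_6$, and (2) for $z=1,\imath$.

## 4 Configurations with no finite SDP description

We now prove the converse.

**Theorem 4.1.** *Assume that every off-diagonal class has valency at least $10^6$.*

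1. *$\mathcal L$ is SDP representable if and only if $\mathbb A_0$ is commutative.*
2. *$\mathcal L_{\rm sym}$ is SDP representable if and only if every simple component of $\mathbb A_0$ is $\mathbb R$, $\mathbb C$, $\mathbb H$ or $\mathbb R^{2\times2}$.*

The two parts are proved together. We speak of *case 1* or *case 2* according to which algebraic condition is assumed to fail. Note that every fibre has at least $10^6$ points.

### 4.1 A criterion

The images of the diagonal classes must remain diagonal. We therefore recast Theorem 2.2 in terms of maps whose values on the diagonal matrix units are fixed.

Fix $c_1,c_2\in(0,1]$. Write vectors of $\mathbb C^{12}$ as $(y_0,y_1,y_2)$ with $y_j\in\mathbb C^4$, and set
$$D_1=\operatorname{Diag}(0,c_1I,I),\qquad D_2=\operatorname{Diag}(I,c_2I,0),\qquad H(z)=\begin{pmatrix}1&z\\ \bar z&|z|^2\end{pmatrix}.$$
For $B\in\mathbb C^{12\times12}$ and $H\in\mathbb C^{2\times2}$ define
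$$\Lambda_B(H)=H_{11}D_1+H_{22}D_2+H_{12}B+H_{21}B^*.$$
Call $B$ *admissible* if $\Lambda_B$ is positive, the entries of $B$ have modulus at most one, and $B$ vanishes outside the blocks $(1,0)$, $(1,1)$ and $(2,1)$.

**Lemma 4.1.** *Let $\mathcal K\subseteq\mathcal L$ be convex. Fix $U\in\mathbb C^{n\times12}$, numbers $r,r'>0$, and a polynomial $M(z)$ in $z,\bar z$ with positive semidefinite values in $\mathbb A_{\mathbb C}$. Suppose that for every admissible $B$ some $X\in\mathcal K$ satisfies*
$$U^*\Phi_X(M(z))U=r\Lambda_B(H(r'z))\qquad(z\in\mathbb C). \tag{4}$$
*Then $\mathcal K$ is not SDP representable.*

*Proof.* After rescaling $U$ and $z$ we have $r=r'=1$. Define the $12\times4$ matrix $Y(z)$ by $Y(z)\eta=(\sqrt{c_1}\,\eta,\ z\eta,\ \sqrt{c_2}\,z^2\eta)$. Let $\mathcal C$ be the closed conic hull of the matrix polynomials
$$Y(z)^*U^*\Phi_X(M(z))UY(z)\qquad(X\in\mathcal K).$$
All members of $\mathcal C$ take positive semidefinite values, and $\mathcal C$ is SDP representable if $\mathcal K$ is.

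Let $\Psi:\mathbb C^{2\times2}\to\mathbb C^{4\times4}$ be positive, with values $\Psi_{jl}$ on the matrix units. For small $\varepsilon>0$ put $R_j=(c_jI-\varepsilon\Psi_{jj})^{1/2}$, and let $B$ have the blocks
$$B_{10}=-R_1,\qquad B_{11}=\varepsilon\Psi_{12},\qquad B_{21}=-R_2.$$
For Hermitian $H$, let $Q_H$ be the Hermitian form of $H\otimes I_4$. Expanding gives
$$y^*\Lambda_B(H)y=\varepsilon\,y_1^*\Psi(H)y_1+Q_H(R_1y_1,-y_0)+Q_H(y_2,-R_2y_1).$$
Hence $B$ is admissible. Since $Q_{H(z)}(a,b)=\|a+zb\|^2$, the cone $\mathcal C$ contains
$$\varepsilon|z|^2\Psi(H(z))+|z|^2(R_1-\sqrt{c_1}I)^2+|z|^4(R_2-\sqrt{c_2}I)^2 .$$
The last two terms have coefficients $O(\varepsilon^2)$. Dividing by $\varepsilon$ and letting $\varepsilon\to0$ shows that $|z|^2\Psi(H(z))\in\mathcal C$.

Conversely, this membership forces a linear map $\Psi$ to be positive. So the cone of Theorem 2.2 is a linear preimage of $\mathcal C$. □

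### 4.2 Choice of the matrices $M(z)$

**Lemma 4.2.** *In either case there are a nonzero Hermitian projection $p$ and an $\mathbb R$-linear family $G(z)$, $z\in\mathbb C$, in the complex span of $\mathbb A_0$, such that*
$$G(z)G(z)^*=|z|^2p,\qquad G(z)p=0.$$
*In case 1, $G$ is $\mathbb C$-linear. In case 2, $p$ and all $G(z)$ are real. If $q$ is the projection onto the sum of the ranges of $G(1)^*$ and $G(\imath)^*$, one of the following holds:*

- *(I) $p$ has rank one and $p,q\in\mathbb A_J$;*
- *(II) $p+q\preceq\Pi_{V_a}$ for some fibre $V_a$;*
- *(III) $p\preceq\Pi_{V'}$ and $q\preceq\Pi_{V''}$ for disjoint unions of fibres $V',V''$, and every class between them has $N_i\ge\frac12 10^6\max(|V'|,|V''|)$.*

*Proof.* Write $z=x+\imath y$, and let $u_1,\dots,u_{f-1}\perp e$ be real, orthonormal and constant on fibres. In case 1 with $f\ge3$, take $G(z)=zu_1u_2^T$. In case 2 with $f\ge4$, take $G(z)=u_1(xu_2+yu_3)^T$. With $p=u_1u_1^T$, both are of type (I).

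Otherwise the offending component lies in $\mathbb A'_{\mathbb C}$ (case 1) or in $\mathbb A'$ (case 2). The projections $\Pi_{V_a}$ sum to the unit of $\mathbb A'$. Hence the component has matrix units $E_{jl}$ such that each $E_{jj}$ is supported on one fibre. Take $p=E_{11}$.

In case 1 put $G(z)=zE_{12}$. In case 2, for a component over $\mathbb C$ or $\mathbb H$, put $G(z)=(x+y\mathbf j)E_{12}$, where $\mathbf j$ is the real matrix representing an imaginary unit of the component.

For a real component of order at least three, put $G(z)=xE_{12}+yE_{13}$. If $E_{11},E_{22},E_{33}$ occupy several fibres, number them so that $E_{11}$ is alone in its fibre. If they occupy three, let that fibre be the largest.

If only one fibre is involved, we have type (II). Otherwise let $V'$ be the fibre of $E_{11}$, and $V''$ the union of the other fibres involved. A class between $V_a$ and $V_b$ has $N_i\ge10^6\max(|V_a|,|V_b|)$, which gives (III). □

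Put $m=\operatorname{tr}p$ and $m'=\operatorname{tr}q$. Then $m\le m'\le2m$, $pq=0$ and $G(z)=pG(z)q$. Define
$$M(z)=(p+G(z))^*(p+G(z)).$$
For Hermitian $M$ let
$$\pi(M)=\begin{pmatrix}\operatorname{tr}(pM)&g\\ \bar g&\operatorname{tr}(qM)\end{pmatrix},\qquad g=\operatorname{Re}\operatorname{tr}(G(1)M)+\imath\operatorname{Re}\operatorname{tr}(G(\imath)M),$$
and extend $\pi$ complex-linearly.

For $M\succeq0$, Cauchy–Schwarz gives $|\operatorname{tr}(G(z)M)|^2\le|z|^2\operatorname{tr}(pM)\operatorname{tr}(qM)$. Since $\operatorname{Re}(\bar zg)=\operatorname{Re}\operatorname{tr}(G(z)M)$, the map $\pi$ is positive. Moreover,
$$\pi(M(z))=mH(z),\qquad \pi(J)=0,\qquad |\pi(A_i)_{12}|,\ |\pi(A_i)_{21}|\le\sqrt{2mN_i}. \tag{5}$$
The first identity uses $\operatorname{Re}\operatorname{tr}(G(w)G(z)^*)=m\operatorname{Re}(w\bar z)$, which follows by polarization. The bound uses $\|G(w)+G(w)^*\|_F=\sqrt{2m}$ for $|w|=1$. In case 2, every $\pi(A_i)$ is Hermitian.

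### 4.3 Perturbing a feasible point

For even $t\ge4$ consider the matrix
$$T=\begin{pmatrix}\frac{J-I}{t-2}&-\frac Jt\\[2pt] -\frac Jt&\frac{J-I}{t-2}\end{pmatrix}$$
with blocks of order $t/2$. It has zero diagonal and zero row sums. Its eigenvalues on $e^\perp$ are $1$ and $-1/(t-2)$.

For a complex matrix $C$, obtain $C^{\mathbb R}$ by replacing each entry $x+\imath y$ by $\left(\begin{smallmatrix}x&-y\\y&x\end{smallmatrix}\right)$. Let $X^0\in\mathcal L$, and let $\Theta:\mathbb A_{\mathbb C}\to\mathbb C^{v\times v}$ be linear, preserve adjoints, and vanish on $J$ and all $I_a$. Choose $2vt$ of the points and put
$$X_i=X_i^0+\big((\Theta(A_i)^{\mathbb R}\otimes T)\oplus0\big). \tag{6}$$
Then $X$ satisfies the equations in (1).

The difference $\Phi_X(M)-\Phi_{X^0}(M)$ is supported on $\mathcal W=\mathbb C^v\otimes\mathbb C^2\otimes e^\perp$. Take the basis of $\mathcal W$ formed from the standard basis of $\mathbb C^v$, the vectors $(1,\mp\imath)/\sqrt2$, and orthonormal eigenvectors of $T$. In this basis the difference is a direct sum of blocks
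$$\lambda\Theta(M)\quad\text{and}\quad\lambda\overline{\Theta(\overline M)},\qquad\lambda\in\{1,-1/(t-2)\}. \tag{7}$$
Since $\overline M\succeq0$ whenever $M\succeq0$, blocks of the second kind will need no separate check. Let $U$ consist of the basis vectors of the first block with $\lambda=1$. It does not depend on $\Theta$.

Write $\tau(M)=\operatorname{tr}(\Pi M)/(n-1)$.

**Lemma 4.3.** *For any coherent configuration with $n\ge16v$, let $X^0$ be the average of all permuted copies, and let $t$ be the largest even integer not exceeding $n/(2v)$. Assume that*
$$\|\Theta(A_i)\|\le\frac{N_i}{4v(n-1)}\quad\text{for all off-diagonal classes.} \tag{8}$$
*Then the point (6) satisfies $U^*\Phi_X(M)U=\tau(M)I+\Theta(M)$. It lies in $\mathcal L$ if and only if*
$$-\tau(M)I\preceq\Theta(M)\preceq(t-2)\tau(M)I\qquad\text{for all }M\succeq0\text{ in }\mathbb A_{\mathbb C}.$$

*Proof.* For an off-diagonal class, $X_i^0=\frac{N_i}{n(n-1)}(J-I)$. The entries of $T$ have modulus at most $1/(t-2)\le2v/n$, so (8) gives $X_i\ge0$. The matrix $\Phi_{X^0}(M)$ acts on $e^\perp\supseteq\mathcal W$ as the scalar $\tau(M)$. The rest follows from (7). □

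### 4.4 Proof of Theorem 4.1

Sufficiency is Theorem 3.1. For necessity we verify (4), with $\mathcal K=\mathcal L$ in case 1 and $\mathcal K=\mathcal L_{\rm sym}$ in case 2. Throughout, $v=12$ and $B$ is admissible.

**Types (I) and (II).** Take $c_1=c_2=\frac12$. Then $\Lambda_B$ is positive and unital, so it has norm one by the Russo–Dye theorem [15]. Put
$$\Delta=\operatorname{Diag}(m,m')^{-1/2},\qquad \beta=\frac{m+m'}{n-1},\qquad \omega_a(M)=\frac{\operatorname{tr}(\Pi_{V_a}M)}{|V_a|-1},$$
and define
$$\Theta_0(M)=\beta\Lambda_B(\Delta\pi(M)\Delta)-\frac{\operatorname{tr}((p+q)M)}{n-1}\,I,$$
$$\Theta(M)=\Theta_0(M)-\sum_a\omega_a(M)\Theta_0(I_a).$$
Since $\omega_a(I_b)=\delta_{ab}$ and $\omega_a(J)=0$, the map $\Theta$ vanishes on $J$ and all $I_a$.

In type (II) every $\Theta_0(I_a)$ is zero, so the correction $\Theta-\Theta_0$ vanishes. In type (I), $\Theta_0(I_a)$ is a difference of two matrices between $0$ and $\beta I$, and $\beta\le3/(n-1)$. For $M\succeq0$ the correction therefore has norm at most
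$$\frac3{n-1}\sum_a\omega_a(M)\le\frac{\operatorname{tr}((\Pi-p-q)M)}{n-1}.$$
In both types it vanishes at $M(z)$. We also have $0\preceq\beta\Lambda_B(\Delta\pi(M)\Delta)\preceq3\tau(M)I$ for $M\succeq0$. Together these give
$$-\tau(M)I\preceq\Theta(M)\preceq4\tau(M)I.$$

Next we check (8). By (5) and Cauchy–Schwarz, $\|\Delta\pi(A_i)\Delta\|_F\le\sqrt{6N_i/m}$ and $|\operatorname{tr}((p+q)A_i)|\le\sqrt{3mN_i}$. Also $\sum_a|\omega_a(A_i)|\le1$. Hence
$$\|\Theta(A_i)\|\le\frac{13\sqrt{mN_i}}{n-1},$$
and (8) holds as soon as
$$N_i/m\ge624^2. \tag{9}$$
In type (I) this is true because $m=1$. In type (II) only classes inside $V_a$ have $\Theta(A_i)\ne0$, and they satisfy $N_i\ge10^6|V_a|\ge10^6m$.

Lemma 4.3 now gives $X\in\mathcal L$ with
$$U^*\Phi_X(M(z))U=\beta\Lambda_B\big(H(z\sqrt{m/m'})\big).$$
In case 2 every $\Theta(A_i)$ is Hermitian, so $X\in\mathcal L_{\rm sym}$. This proves (4).

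**Type (III).** Here we perturb a different point. Let $n'=|V'|$ and $n''=|V''|$, and let $n_-$ and $n_+$ be their minimum and maximum. Let $t$ be the largest even integer not exceeding $n_-/12$. Choose disjoint sets $S_0,S_1,S_2$ of size $8t$, with $S_0\subset V''$, $S_2\subset V'$, and half of $S_1$ in each of $V'$ and $V''$.

Obtain $X^0$ by averaging the configuration over all permutations of $V'$ and of $V''$, and then over all permutations of $S_1$. In case 2, also take symmetric parts. The first averaging sends $M$ to
$$\omega'(M)\Pi_{V'}+\omega''(M)\Pi_{V''}+RMR,\qquad R=I-\Pi_{V'}-\Pi_{V''},$$
where $\omega'(M)=\operatorname{tr}(\Pi_{V'}M)/(n'-1)$ and $\omega''$ is defined likewise. Thus $\Phi_{X^0}(M)$ acts on the zero-sum vectors on $S_0$, $S_1$ and $S_2$ as the respective scalars
$$\omega''(M),\qquad c_1\omega'(M)+c_2\omega''(M)+\psi(M),\qquad\omega'(M).$$
Here
$$c_1=\frac{\operatorname{tr}(\Pi_{S_1}\Pi_{V'})}{8t-1},\qquad c_2=\frac{\operatorname{tr}(\Pi_{S_1}\Pi_{V''})}{8t-1},\qquad\psi(M)=\frac{\operatorname{tr}(\Pi_{S_1}RMR)}{8t-1}.$$
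Both $c_1$ and $c_2$ lie in $(0,1]$, and we use them in §4.1. The functional $\psi$ is positive and vanishes at $M(z)$.

Put $\mu=((n'-1)(n''-1))^{-1/2}$ and
$$\Theta(M)=\mu\big(\pi(M)_{12}B+\pi(M)_{21}B^*\big).$$
This map vanishes on $J$ and on every class that does not join $V'$ and $V''$. Define $X$ by (6), placing the coordinates $y_j$ on $S_j$.

On a block of the first kind in (7), $\Phi_X(M)$ equals
$$\Lambda_B\begin{pmatrix}\omega'(M)&\lambda\mu\,\pi(M)_{12}\\ \lambda\mu\,\pi(M)_{21}&\omega''(M)\end{pmatrix}+\psi(M)\operatorname{Diag}(0,I,0).$$
For $M\succeq0$ the $2\times2$ argument is positive semidefinite, because $\pi$ is positive, $p\preceq\Pi_{V'}$, $q\preceq\Pi_{V''}$ and $|\lambda|\le1$. Hence $\Phi_X$ is positive. Taking $\lambda=1$ and $M=M(z)$ gives (4), with $r=m/(n'-1)$ and $r'=\sqrt{(n'-1)/(n''-1)}$.

It remains to check $X_i\ge0$. By transposition it suffices to consider a class $A_i$ inside $V'\times V''$.

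In case 1 we have $\pi(A_i)_{21}=\operatorname{tr}(G(1)A_i)=0$. So only off-diagonal entries in $S_1\times S_0$, $S_1\times S_1$ and $S_2\times S_1$ are changed. In case 2 the transposed positions may change too. In both cases the entries of $X_i^0$ in these positions are at least $N_i/(4n_-n_+)$.

By (5) and $m\le n_-$, each entry changes by at most
$$\frac{2\mu\sqrt{2mN_i}}{t-2}\le3\sqrt{\frac{N_i}{n_+}}\cdot\frac{13}{n_-}.$$
This is at most $N_i/(4n_-n_+)$, since $N_i/n_+\ge\frac12 10^6>156^2$. Thus $X\in\mathcal L$, and in case 2 all $X_i$ are symmetric. Lemma 4.1 completes the proof. □

## 5 Complexity of the relaxation

A set without an SDP description may still have an efficient separation oracle. We show that $\mathcal L$ has none in general, unless P = NP. The proof places the arrow-matrix reduction of [5, 8] inside $\mathcal L$ by means of Lemma 4.3.

**Theorem 5.1.** *The following hold for partition configurations, and also for group configurations, with the configuration given as part of the input.*

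1. *Deciding whether a tuple of rational symmetric matrices lies in $\mathcal L$ is coNP-hard.*
2. *Unless P = NP, no algorithm computes $\max_{X\in\mathcal L}\sum_i\operatorname{tr}(W_iX_i)$ to within $\delta$, for all rational symmetric $W_1,\dots,W_d$, in time polynomial in the input size and $\log(1/\delta)$.*

*Proof.* Take a graph with $s$ vertices, edge set $E\neq\emptyset$ and clique number $w$, and an integer $2\le k<s$. Adding isolated vertices, we may assume that $s$ is a power of two. Put $\theta_j=\sqrt{(1-1/j)/2}$. The Motzkin–Straus theorem [13] states that
$$\max_{x\in\mathbb R^s,\ \|x\|=1}\ \sum_{jl\in E}x_j^2x_l^2=\theta_w^2 .$$
Choose a rational $c\le2$ of polynomial size with $c\theta_k\le1$ and $c\theta_{k+1}\ge1+\Omega(k^{-2})$. Put $v=|E|+1$ and $h=9v$. We define a configuration, a positive map $Z$ into $\mathbb C^{s\times s}$, and a number $\gamma$.

*Partitions.* Take $2s$ parts of size $h$. Let $u_j$ be the normalized difference of the indicator vectors of parts $2j-1$ and $2j$. Put $Z(M)_{jl}=u_j^TMu_l$ and $\gamma=1/(n-1)$.

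*Groups.* The Kronecker products of $\log_2s$ signed permutation matrices of order two form a group $P$ of order $2s^2$ that spans $\mathbb R^{s\times s}$. Take the group $P\times\mathbb Z_h$, and let $Z$ be the representation given by the first factor. It is irreducible and occurs $s$ times in the regular representation. Put $\gamma=s/(n-1)$.

In both settings $Z(A_i)$ is rational, $Z(J)=0$, and each $Z(I_a)$ is diagonal. We have $\tau(M)\ge\gamma\operatorname{tr}Z(M)$ for $M\succeq0$. For every real unit vector $x$ there is a projection $M_x\in\mathbb A$ of rank at most $s$ with $Z(M_x)=xx^T$ and $\tau(M_x)=\gamma$.

Let $b(M)\in\mathbb C^E$ have entries $\frac12(Z(M)_{jl}+Z(M)_{lj})$, and put
$$\Theta(M)=c\gamma\begin{pmatrix}0&b(M)^T\\ b(M)&0\end{pmatrix}.$$
For partitions, $\|b(A_i)\|\le\sqrt{N_i}$, and $N_i\ge h(h-1)\ge64v^2$ for off-diagonal classes. For groups, $\|b(A_i)\|\le\sqrt s$ and $N_i=18s^2v$. So (8) holds, and Lemma 4.3 produces a rational symmetric tuple $X$ in polynomial time.

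For $M\succeq0$, decomposing $\operatorname{Re}Z(M)$ into rank-one matrices gives $\|b(M)\|\le\theta_w\operatorname{tr}Z(M)$. If $w\le k$, it follows that $\|\Theta(M)\|\le\tau(M)$, so $X\in\mathcal L$. If $w>k$, an optimal $x$ gives $\Phi_X(M_x)$ the eigenvalue $\gamma(1-c\theta_w)<0$. This proves part 1.

In the second case the Euclidean distance from $X$ to $\mathcal L$ is at least $\gamma(c\theta_{k+1}-1)/\sqrt s$, because the coefficient vector of $M_x$ has norm at most $\sqrt s$. This gap is inverse polynomial. The distance equals
$$\max_{W}\Big(\sum_i\operatorname{tr}(W_iX_i)-\max_{Y\in\mathcal L}\sum_i\operatorname{tr}(W_iY_i)\Big),$$
where $W$ ranges over the unit ball of symmetric tuples. An algorithm as in part 2 would evaluate this concave function to any precision. The ellipsoid method [4, Theorem 4.3.13] would then approximate its maximum in polynomial time, and so decide whether $w\le k$. □

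### Remarks

1. The conclusions of Theorem 4.1 also hold for group configurations of order $n\ge10^{12}$, although their valencies are one. Only type (II) occurs, with $N_i=n$ and $m\le2\sqrt n$, so (9) holds. In particular, $\mathcal L$ is then SDP representable exactly when the group is abelian. We do not classify other configurations with small valencies.

2. Theorem 5.1 allows a separate weight matrix for each class. It makes no claim about a more restricted objective, such as the weight of a cut.

3. One may avoid these difficulties by tightening the relaxation. By Choi's theorem [2], the single LMI $\sum_iN_i^{-1}A_i\otimes X_i\succeq0$ of order $n^2$ says that $\Phi_X$ is completely positive. It holds for every permuted copy and implies all valid LMIs. This device is known; see [6], and [10] for related relaxations of coherent configurations. Whenever Theorem 4.1 excludes an SDP description of $\mathcal L$, this one LMI together with (1) is therefore strictly stronger than the entire infinite system.
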